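# Sum Pooling and Price Endogeneity: Demand Identification without Instruments in Differentiated Products Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Price instruments are the usual route to identifying demand. Singh, Liu and Yoganarasimhan (2023) write demand as a function of a product's own features and a sum of transformed competitor features, and they use instruments to handle endogeneity. We ask whether the sum itself can replace the instruments. Suppose that it has dimension $K$ and that $J>4K$ single-product firms set Bertrand prices. Each product's quality, cost and characteristics may be dependent, and products may share an unobserved market state with finitely many values. For almost every such economy, the distribution of prices, shares and characteristics identifies all marginal costs and all own- and cross-price elasticities. The same holds, for almost every distribution of products, when true demand is logit, one-nest logit or latent class logit with a common price coefficient. The researcher need not know the functional form. The result uses only local data, and for those data it fails if the dimension of the sum is unrestricted.

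**Keywords:** Demand Estimation, Identification, Endogeneity, Permutation Invariance, Set Functions

## 1 Introduction

Merger review and pricing decisions depend on price elasticities. These are hard to learn because firms set prices knowing product qualities that the researcher does not see. Nonparametric methods address this with an instrument for every price, and usually with further variables that enter demand through an index. Such variables are often unavailable.

Singh, Liu and Yoganarasimhan (2023), henceforth SLY, estimate permutation-invariant demand in the form

$$s_j=\rho\Big(\phi_1(v_j)+\sum_{k\ne j}\phi_2(v_k)\Big),\tag{1}$$

where $v_j$ lists the features of product $j$. They use the sum to reduce the dimension of the estimation problem. Endogeneity is treated separately, by adding first-stage residuals to the features.

In this paper, we put unobserved quality among the features and ask what (1) identifies when there is no first stage. A competitor's quality and cost move a firm's price without moving that firm's own quality or cost, so they would be instruments if they were observed. The question is whether the sum lets us recover them.

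We obtain three results.

1. For every pooled demand system in which firms interact, and almost every distribution of products, the data recover each product's quality and cost up to a relabeling of that pair (Theorem 1).
2. A relabeling could still mix quality with cost and so change the elasticities. The pricing conditions exclude this for a family of logit models and for almost every pooled demand system (Theorem 2).
3. Permutation invariance alone does not give these conclusions. A wide enough sum fits the same local data with different elasticities (Proposition 1).

## 2 Literature Review

### 2.1 Identification of Demand

Berry, Levinsohn and Pakes (1995) use competitors' observed characteristics as instruments. Berry and Haile (2014) prove nonparametric identification from price instruments, exogenous characteristics and an index restriction. Berry and Haile (2024) remove the instruments for shares by using consumer-level data. Borusyak, Chen, Hull and Lei (2026) identify price counterfactuals with endogenous characteristics, using $J$ price instruments and $J$ proxies. Monardo's (2026) scalable nonparametric model also relies on instruments.

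The closest instrument-free results use the supply side. Byrne, Imai, Jain and Sarafidis (2022) use cost data. MacKay and Miller (2025) combine a parametrized demand system with covariance restrictions between demand and cost shocks. Our result needs no instruments, proxies, index or cost data. It leaves demand nonparametric and does not restrict the covariance of a product's quality and cost. Unlike the instrument-based results, it assumes a model of conduct.

### 2.2 Pooling and Independence

Sum decompositions are due to Zaheer et al. (2017). With continuous features, their dimension is a real restriction (Wagstaff et al., 2022). Fally and Ligon (2025) characterize preferences whose demand has finitely many price aggregators.

Using other units' independent shocks as instruments is the idea of Gabaix and Koijen (2024). Recovering independent shocks from a restricted mixture is the subject of independent component analysis (Comon, 1994). Independence alone does not identify nonseparable systems (Benkard and Berry, 2006). Ekeland, Heckman and Nesheim (2004) prove generic identification from equilibrium data in hedonic models.

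Our main tool is Hilbert's (1902) observation that superpositions of functions of few variables have too few Taylor coefficients to represent a general function. We also use a transcendence theorem of Ax (1971).

## 3 Theory

### 3.1 Choice Models

A market has $J$ products. Product $j$ has features $v_j=(\xi_j,p_j,x_j)$: an unobserved quality $\xi_j\in\mathbb R$, a price $p_j$, and characteristics $x_j\in\mathbb R^d$, where $d\ge0$. The researcher observes $y_j=(s_j,p_j,x_j)$, where $s_j$ is the market share. Bold letters list all $J$ products, and variables used as subscripts denote partial derivatives.

**Definition 1 (Pooled Demand).** Demand is *pooled with width $K$* if

$$s_j=R(v_j,A),\qquad A=\sum_{k=1}^J\phi(v_k)\in\mathbb R^K,$$

where $R$ and $\phi$ are real analytic on open sets.

Model (1) is the case $\phi=\phi_2$ and $R(v,a)=\rho(\phi_1(v)-\phi_2(v)+a)$. The definition covers networks of any depth with analytic activations, and it does not require finitely many parameters.

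### 3.2 Endogenous Prices

The own-price slope of demand is $D(v_j,A)$, where $D=R_p+R_a\phi_p$.

**Assumption 1 (Bertrand Pricing).** Each product has its own firm, with an unobserved constant marginal cost $c_j$. Prices satisfy the first-order conditions

$$c_j=C(v_j,A),\qquad C=p+R/D .$$

We call $\tau_j=(\xi_j,c_j,x_j)$ the *type* of product $j$.

**Assumption 2 (Regularity).** Equilibrium profiles $\mathbf v$ form a permutation-invariant open set on which $s_j>0$ and $D<0$. On this set, $\mathbf v\mapsto\boldsymbol\tau$ is a diffeomorphism onto $\mathcal T^J$, where $\mathcal T$ is open and connected. Also, $\mathbf v\mapsto\mathbf y$ is a diffeomorphism onto an open set $\mathcal Y$.

Thus a regular equilibrium is played, and shares can be inverted for qualities.

**Assumption 3 (Conditional Independence).** Across markets, types have the density

$$F(\boldsymbol\tau)=\sum_r w_r\prod_{j=1}^J f_r(\tau_j),$$

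where the sum is finite, $w_r>0$, and each $f_r$ is a smooth positive density on $\mathcal T$.

The index $r$ is an unobserved market state, and the number of states is unknown. Each $f_r$ is a joint density, so characteristics may be endogenous.

An *economy* is a pooled demand system together with primitives satisfying Assumptions 1–3. The next assumption is imposed only on the true economy.

**Assumption 4 (Competition).** As functions of $\mathbf v$, neither $\partial s_1/\partial\xi_2$ nor $\partial c_1/\partial v_2$ vanishes identically.

In words, a competitor's quality affects a firm's sales, and competitors affect its optimal price.

### 3.3 Identification

A market $\mathbf y^*$ is *symmetric* if $y_1^*=\dots=y_J^*$. Such markets exist by Assumption 2.

**Definition 2 (Equivalence).** Two economies are *equivalent at* a symmetric market $\mathbf y^*\in\mathcal Y\cap\tilde{\mathcal Y}$ if their densities of $\mathbf y$ are proportional on a neighborhood of $\mathbf y^*$.

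This is weaker than having the same outcome set and the same density.

We define "almost every" by random perturbation, in the spirit of Hunt, Sauer and Yorke (1992). For $z\in\mathbb R^e$, let

$$P(z)=\sum_{\nu\in\mathbb N_0^e}\epsilon_\nu\,\omega^\nu,\qquad \omega_i=\tfrac12\tanh z_i,\tag{2}$$

where the $\epsilon_\nu$ are independent and uniform on $[-\delta,\delta]$. The function $P$ is analytic and $|P|\le2^e\delta$.

**Definition 3 (Almost Every).** A property holds for *almost every $F$* if, for each $F_0$ satisfying Assumption 3 and each $\delta>0$, it holds with probability one for $F\propto F_0\prod_je^{P(\tau_j)}$. It holds for *almost every $R$* if, for each $\phi$, each analytic $R_0>0$ and each $\delta>0$, it holds with probability one for $R=R_0e^{P}$.

The perturbed density again satisfies Assumption 3, and it is analytic if $F_0$ is.

We compare the true economy with a *candidate* economy, whose objects carry tildes. Let $u_j$ and $\tilde c_j$ be the quality and cost that the candidate infers from $\mathbf y$.

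**Theorem 1.** *Let $J>4K$. Fix a demand system of width at most $K$ that satisfies Assumptions 1, 2 and 4. For almost every $F$, the following holds. If a candidate of width at most $K$ is equivalent to the true economy at $\mathbf y^*$, then near $\mathbf y^*$*

$$u_j=U(\xi_j,c_j,x_j)\quad\text{and}\quad\frac{\partial\tilde c_j}{\partial(\xi_k,c_k)}=0\quad(k\ne j),$$

*for some analytic function $U$.*

Proof: See Appendix B.

The exceptional set does not depend on the candidate, and the candidate need not be generic. It remains to show that $U$ does not depend on cost.

**Definition 4 (Logit Type).** Demand is of *logit type* if, whenever all products have the same characteristics $x$,

$$s_j=\zeta_jL(Z),\qquad \zeta_j=e^{\alpha_0\xi_j-\alpha_1p_j},\qquad Z=\sum_k\zeta_k .$$

Here $\alpha_0,\alpha_1>0$, the function $L>0$ is analytic on $(0,\infty)$, and $\log L$ is not affine. All three may depend on $x$.

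**Table 1: Choice Models of Logit Type**

| Choice model | Width | $L(Z)$ |
|---|---|---|
| Multinomial logit | 1 | $1/(e^{-x\beta}+Z)$ |
| Nested logit, one nest of inside goods | 1 | $Z^{-\sigma}/(e^{-x\beta}+Z^{1-\sigma})$ |
| Latent class logit, common price coefficient | number of classes | $\sum_i\pi_i/(e^{-x\beta_i}+Z)$ |

**Theorem 2 (Identification without Instruments).** *In the setting of Theorem 1, the conclusion below holds*

*(a) for every demand system of logit type, and*

*(b) for almost every $R$.*

*For almost every $F$, any candidate of width at most $K$ that is equivalent to the true economy at $\mathbf y^*$ has $u_j=U(\xi_j,x_j)$ near $\mathbf y^*$. It gives the true marginal costs, and the true price derivatives of demand of all orders, throughout the component of $\mathcal Y\cap\tilde{\mathcal Y}$ containing $\mathbf y^*$.*

Proof: See Appendix C.

In particular, a candidate with the true outcome set and density has the true costs and elasticities in every market. In part (a), the candidate need not be of logit type. For example, five products suffice to identify logit demand among all systems of width one.

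## 4 Limits of Identification

### 4.1 Unrestricted Width

**Proposition 1.** *Take any economy with analytic $F$ and any symmetric market $\mathbf y^*$. Some candidate of finite width is equivalent to it at $\mathbf y^*$ and has a different own-price elasticity there.*

Proof: See Appendix D.

So Theorem 2 needs a bound on the width. We do not know whether the constant 4 is the best possible.

### 4.2 Prices That Ignore Competitors

Let $s_j=\zeta_je^{-Z}$ with $\zeta_j=e^{\xi_j-p_j}<1/J$, so that $\log L$ is affine. Then $c_j=p_j-1/(1-\zeta_j)$, and $(\zeta_j,p_j)$ depends only on $\tau_j$. For any $\alpha>0$, put

$$u_j=\xi_j+(\alpha-1)p_j,\qquad \tilde c_j=p_j-\frac1{\alpha(1-\zeta_j)} .$$

These types define an economy with price coefficient $\alpha$. For every $F$ it has the same data, and all its elasticities are multiplied by $\alpha$. Identification therefore needs the strategic response in Assumption 4.

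## 5 Conclusion

A bound on the pooling dimension is an identifying assumption. Combined with Bertrand pricing and conditional independence across products, it generically determines costs and elasticities without instruments.

These results concern the population distribution and require the width bound to hold exactly. They give no rate of estimation, and Section 4.2 suggests that estimates will be imprecise when strategic effects are weak. They do not certify any one named density. Multiproduct firms and continuous market-level shocks remain open.

## Appendix A: Counting Taylor Coefficients

For $n=1,2$, let $\mathcal S_n$ be the smallest family of smooth map germs with these properties:

- It contains all smooth germs of at most $n$ variables, coordinate projections, addition and multiplication.
- It is closed under forming tuples, composition, partial differentiation, and local inversion at a nonsingular Jacobian.
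- For $n=1$, it also contains all germs of the fixed functions $R$, $\phi$ and $F_0$.

Both families are closed under the implicit function theorem. Each member is produced by one of countably many finite *formulas*, in which the arbitrary germs of at most $n$ variables are left as blanks. The *$N$-jet* of a germ is its base point together with its Taylor coefficients through order $N$.

**Lemma 1.** *For each formula there is a constant $C_0$ such that, for all $N\ge1$, the $N$-jets it produces lie in the image of a smooth map on an open subset of $\mathbb R^\ell$, with $\ell\le C_0N^n$.*

*Proof.* Use induction on the formula. The jet of a blank has $O(N^n)$ entries. The jet of a fixed function depends smoothly on its base point.

The jet of a tuple or composition is a polynomial in the jets of its parts. Ignoring the requirement that base points match only enlarges the image. The jet of an inverse is a smooth function of the original jet, on the open set where the Jacobian is nonsingular. The $N$-jet of a derivative is linear in the $(N+1)$-jet. ∎

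**Lemma 2.** *Let $\Theta\subset\mathbb R^\ell$ be open, and let $\epsilon$ list the coefficients in (2). Let $\mathcal E(\epsilon,\theta)\in\mathbb R^q$ be continuous, affine in $\epsilon$ and smooth in $\theta$. Suppose that, for one finite set of coefficients, the linear part of $\mathcal E$ in those coefficients is onto for every $\theta$. If $\ell<q$, then almost surely no $\theta$ solves $\mathcal E(\epsilon,\theta)=0$.*

*Proof.* In the product topology, the bad set is the projection of a $\sigma$-compact set, so it is measurable. Suppose the finite set has $i$ coefficients, and condition on all the others. The solutions then form a manifold of dimension $i+\ell-q<i$, or the empty set. Their projection to $\mathbb R^i$ is Lebesgue null. Apply Fubini's theorem. ∎

**Lemma 3.** *Almost surely, there is no germ $(G_1,\dots,G_J,g)\in\mathcal S_1$ at $0\in\mathbb R^2$ such that the points $G_j(0)\in\mathbb R^{d+2}$ are distinct, $G_1$ has rank two at $0$, and $\sum_jP(G_j)=g$.*

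*Proof.* Fix a formula. Equating Taylor coefficients through order $N$ gives $q=\binom{N+2}2$ equations in the $O(N)$ parameters of Lemma 1. Restrict the parameters to the open set where the distinctness and rank conditions hold.

Since $G_1$ is an immersion, any Taylor polynomial in two variables is the pullback of an $N$-jet at $G_1(0)$. By Hermite interpolation, some polynomial in $\omega$ of degree at most $J(N+1)$ has that jet at $G_1(0)$ and zero $N$-jets at the other $G_j(0)$. So the linear part is onto, and Lemma 2 applies for large $N$. Take the union over formulas. ∎

## Appendix B: Proof of Theorem 1

Fix $P$ outside the null set of Lemma 3, and fix a candidate equivalent at $\mathbf y^*$. Write $\tilde v_j=(u_j,p_j,x_j)$ and $B=\sum_k\tilde\phi(\tilde v_k)$.

Near $\mathbf y^*$, each of $\mathbf y,\mathbf v,\boldsymbol\tau,\tilde{\mathbf v},\tilde{\boldsymbol\tau}$ is an analytic coordinate system. The coordinate changes commute with permutations, so $\mathbf y^*$ is symmetric in all of them. We work on the connected set $\mathcal N$ of markets whose true types all lie in a small ball around $\tau^*$.

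If a linear combination of the components of $\tilde\phi$ is constant near $\tilde v^*$, eliminate one component. After repeating this, $B$ is a submersion on a dense open subset of $\mathcal N$.

### B.1 Preliminaries

**The surface test.** Let $\tilde g$ be the candidate's density of $\mathbf y$. Equivalence gives

$$\sum_jP(\tau_j)=\log\tilde g(\mathbf y)-\log\big(F_0(\boldsymbol\tau)\,|\det\partial\boldsymbol\tau/\partial\mathbf y|\big)+\text{const}.$$

The germs of the true map $\mathbf y\mapsto\boldsymbol\tau$ belong to $\mathcal S_1$. Lemma 3 therefore yields:

> **(T)** Let $\mathbf y(\sigma,t)$ be a family of markets whose types are distinct at the origin. If $\mathbf y(\sigma,t)$ and $\tilde g(\mathbf y(\sigma,t))$ belong to $\mathcal S_1$, then $\partial_\sigma\tau_1$ and $\partial_t\tau_1$ are linearly dependent at the origin.

**Inversion product by product.** At $\mathbf y^*$, opposite changes in $v_1$ and $v_2$ leave $A$ unchanged to first order. Assumption 2 thus forces $R_\xi\ne0$ and $C_p\ne0$ there.

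For $y$ in a ball $Y$ around $y_1^*$ and $a$ near $A(\mathbf y^*)$, solve $s=R(v,a)$ for $\xi$, and write $v=V(y,a)$. Define

$$H(y,a)=(\xi,C(v,a),x),\qquad\psi(y,a)=\phi(v).$$

Shrink the neighborhoods so that $V_y$ and $H_y$ are invertible and, on $\mathcal N$,

$$\tau_j=H(y_j,A),\qquad A=\sum_j\psi(y_j,A).$$

The matrix $\Delta=I-\sum_j\psi_a(y_j,A)$ is invertible. Indeed, if $\Delta\dot a=0$, then $dv_j=V_a(y_j,A)\dot a$ gives $dA=\dot a$ and $d\mathbf y=0$, so $\dot a=0$. Consequently

$$\partial A/\partial y_j=\Delta^{-1}\psi_y(y_j,A).\tag{3}$$

The same statements hold for $B,\tilde V,\tilde H,\tilde\psi,\tilde\Delta$.

**Offsetting.** Consider a permutation-invariant analytic map on $\mathcal N$ with at most $n\le J$ components. The maximal rank of its Jacobian is attained, somewhere, by the columns of some $n$ products. By symmetry and analyticity, it is attained by the columns of *any* $n$ products on a dense open set. On that set, the constant rank theorem lets any $n$ products offset a small move of the others, keeping the map constant.

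We apply this to $B$ with $n=K$ and to $(A,B)$ with $n=2K$. The same argument applies to $B$ as a function of prices at fixed $(\mathbf u,\mathbf x)$.

Call a market *typical* if these rank statements hold, its types are distinct, and, for all $j\ne k$,

$$\partial\xi_j/\partial s_k\ne0,\qquad\partial c_j/\partial v_k\ne0.\tag{4}$$

The first derivative is taken in the coordinates $\mathbf y$ and the second in $\mathbf v$. The inverse of a nondiagonal matrix is nondiagonal. So, by Assumption 4 and symmetry, typical markets form a dense open set.

### B.2 The candidate's sum determines the effect of competitors

We claim that at a typical market,

$$dy_1=0\ \text{ and }\ dB=0\quad\Longrightarrow\quad d\tau_1=0.\tag{5}$$

The directions on the left are spanned by vectors with at most $K+1$ nonzero entries. If (5) fails, it therefore fails for a direction supported on a set $I$ of $K+1$ products other than product 1. Move these products along a curve tangent to that direction, with parameter $\sigma$, keeping $B$ at its initial value $b$. Then $\partial_\sigma\tau_1\ne0$.

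Choose a further set $I'$ of $2K$ products, which is possible since $J\ge3K+2$. Move $y_1$ with parameter $t$, and let $I'$ offset this so that $(A,B)$ stays fixed. Then $\partial_t\tau_1=H_y\dot y_1$. As $y_1$ has at least two coordinates, we can make this vector independent of $\partial_\sigma\tau_1$.

Now make both moves together. They involve disjoint products, and each preserves $\sum_j\tilde\psi(y_j,b)$. Since $\tilde\Delta$ is invertible, $B=b$ on the whole surface.

Each $y_j$ depends on at most one of $\sigma,t$. Hence so does each $\tilde f_r(\tilde H(y_j,b))$, and so does each derivative of $\tilde H$ or $\tilde\psi$ at $(y_j,b)$. Moreover,

$$\partial\tilde\tau_j/\partial y_k=\mathbf 1_{j=k}\,\tilde H_y(y_j,b)+\tilde H_b(y_j,b)\tilde\Delta^{-1}\tilde\psi_y(y_k,b).$$

Thus $\mathbf y$ and $\tilde g(\mathbf y)$ belong to $\mathcal S_1$ along the surface. This contradicts (T) and proves (5).

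### B.3 A linear relation between the two feature maps

Fix a typical market $\mathbf y^0$. Choose an analytic section $b\mapsto\mathbf y(b)$ of $B$ through $\mathbf y^0$, defined on a small ball $\mathcal B$. Put $a(b)=A(\mathbf y(b))$.

The map $(y_1,B)$ is a submersion, so (5) makes $\tau_1$ a function of $(y_1,B)$ near $\mathbf y^0$. We can move $y_1$ while holding $(A,B)$ fixed, so this function agrees with $H(\cdot,A)$ on an open set. By analyticity in $y$, for all markets near $\mathbf y^0$,

$$H(y,A)=H(y,a(B))\qquad(y\in Y).\tag{6}$$

By (3), there is an analytic vector $\eta(\mathbf y)$ with $\partial\xi_1/\partial y_j=\eta\cdot\psi_y(y_j,A)$ for $j\ne1$. By (5), there is a unique vector $\beta(\mathbf y)$, also analytic, with

$$\eta\cdot\psi_y(y_j,A)=\beta\cdot\tilde\psi_y(y_j,B)\qquad(j\ne1).$$

We extend this relation to all $y\in Y$. Freeze $\eta$ and $\beta$ at a given market. Take disjoint sets $I,I'$ of $2K$ products, neither containing product 1. This uses $J\ge4K+1$.

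Move $y_1$ freely, and let $I$ keep $(A,B)$ fixed. By (3) and the rank statement, the columns of $(\psi_y(y_1,A),\tilde\psi_y(y_1,B))$ stay in the span of the corresponding columns for $I'$. Those columns do not change, and $(\eta,-\beta)$ annihilates them. So $\eta\cdot\psi(\cdot,A)-\beta\cdot\tilde\psi(\cdot,B)$ is constant on an open set, and hence on $Y$.

Applying this along the section gives analytic functions $\eta,\beta,\gamma$ on $\mathcal B$ with

$$\eta(b)\cdot\psi(y,a(b))=\beta(b)\cdot\tilde\psi(y,b)+\gamma(b)\qquad\text{on }Y\times\mathcal B.$$

By (4), $\eta(b)\cdot\psi_s(y,a(b))$ is not identically zero. Each $(y_j,B)$ is a submersion. So there is a nonempty open set $\mathcal O$ of typical markets, near $\mathbf y^0$, where this derivative is nonzero at every $(y_j,B)$.

Fix a market in $\mathcal O$. For $(\tilde v,b)=(u,p,x,b)$ near $(\tilde v_j,B)$, we now have

$$\eta(b)\cdot\phi(\xi,p,x)=\beta(b)\cdot\tilde\phi(u,p,x)+\gamma(b),\qquad\eta\cdot\phi_\xi\ne0,\tag{7}$$

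$$\tilde R(\tilde v,b)=R(\xi,p,x,a(b)),\qquad c=C(\xi,p,x,a(b)).\tag{8}$$

Equation (7) determines $\xi$ implicitly. By (6), the resulting triple $T(\tilde v,b)=(\xi,c,x)$ is the product's true type. The matrix $T_{\tilde v}$ is invertible because $H_y$ and $\tilde V_y$ are.

### B.4 The candidate's quality depends only on the product's own type

Start at a market in $\mathcal O$. Take disjoint sets $I,I'$ of $K$ products, neither containing product 1. We define a surface in the coordinates $\tilde{\mathbf v}$.

- Raise $p_1$ by $\sigma$, and change only the prices in $I$ to keep $B$ fixed.
- Move the features of $I'$ with parameter $t$, giving $B$ any prescribed initial velocity $\dot b$.

By additivity, $B=b(t)$ on the surface, and each $\tilde v_j$ depends on at most one parameter.

Along the surface, every derivative of $\tilde\phi$ at $\tilde v_j$ is a function of one variable. So is every derivative of $a,\eta,\beta,\gamma$ at $b(t)$. By (7), (8) and the chain rule, the values and derivatives of $\tilde R$ at $(\tilde v_j,b(t))$ belong to $\mathcal S_1$. Therefore $\mathbf y$, $\tilde{\boldsymbol\tau}$ and their Jacobians with respect to $\tilde{\mathbf v}$ belong to $\mathcal S_1$ along the surface.

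For $j\in I'$, the factor $\tilde f_r(\tilde\tau_j)$ is a function of $t$ alone. For every other $j$, the pair $(u_j,x_j)$ is fixed, so that factor is a function of $\tilde c_j$ alone. Hence $\tilde g(\mathbf y)\in\mathcal S_1$.

For product 1, test (T) now says that $T_b\dot b$ is a multiple of $T_p$ for every $\dot b$. If $d\tau_1=0$, then $T_{\tilde v}\,d\tilde v_1=-T_b\,dB$ is a multiple of $T_p$, which forces $du_1=0$.

So $\partial u_1/\partial\tau_k=0$ on $\mathcal O$ for all $k\ne1$. By analyticity and symmetry, $u_j=U(\tau_j)$ on $\mathcal N$.

### B.5 The candidate's cost

Fix a market in $\mathcal O$, and hold $\mathbf x$ fixed. We first show that the germ of $U(\cdot,\cdot,x_j)$ at $(\xi_j,c_j)$ belongs to $\mathcal S_1$.

By (4) and (6), there is a line $b(t)$ along which $C(v_j,a(b(t)))$ has nonzero derivative at $t=0$. Set $p=p_j$, $x=x_j$ and $b=b(t)$ in (7) and (8). This gives a germ $(u,t)\mapsto(\xi,c)$ in $\mathcal S_1$.

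Its $t$-derivative is nonzero, because $\xi_t=0$ would imply $c_t\ne0$. Also $U(\xi,c,x_j)=u$, so $dU$ equals $0$ on the $t$-derivative and $1$ on the $u$-derivative. The germ is therefore invertible, and $U(\cdot,\cdot,x_j)$ is a component of its inverse.

It follows that $(\mathbf s,\mathbf p)\mapsto(\mathbf u,\mathbf p)$ belongs to $\mathcal S_1$. Inverting it gives the candidate's demand, and differentiating that gives $\tilde{\mathbf c}$. So $(\mathbf u,\tilde{\mathbf c})\mapsto(\mathbf s,\mathbf p)$ and its Jacobian determinant belong to $\mathcal S_1$. This determinant equals $\det\partial\mathbf y/\partial\tilde{\boldsymbol\tau}$, since $\mathbf x$ is common to both coordinate systems.

Suppose that some direction of $(u_2,\tilde c_2)$ changes $\tau_1$. Move in that direction with parameter $t$, raise $u_1$ by $\sigma$, and fix all other coordinates of $\tilde{\boldsymbol\tau}$. Each $\tilde f_r(\tilde\tau_j)$ depends on at most one parameter, so (T) applies. But

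$$\partial_t\tau_1\ne0,\qquad dU(\partial_t\tau_1)=0,\qquad dU(\partial_\sigma\tau_1)=1,$$

so the two vectors are independent. This is a contradiction.

The argument applies to every pair of products. Hence $\partial(\boldsymbol\xi,\mathbf c)/\partial(\mathbf u,\tilde{\mathbf c})$ is block diagonal by product on $\mathcal O$, and by analyticity on $\mathcal N$. Its inverse is block diagonal too. ∎

## Appendix C: Proof of Theorem 2

It suffices to prove that $U_c\equiv0$. In that case $u_j=U(\xi_j,x_j)$, and $U_\xi\ne0$ by Assumption 2. Holding $(\mathbf u,\mathbf x)$ fixed is then the same as holding $(\boldsymbol\xi,\mathbf x)$ fixed. So all price derivatives agree near $\mathbf y^*$, and costs agree by Assumption 1. These quantities are analytic in $\mathbf y$, so they agree on the whole component.

Suppose from now on that $U_c\not\equiv0$.

### C.1 Demand of logit type

We use the following theorem of Ax (1971).

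> If $g_1,\dots,g_n\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(g_1,\dots,g_n,e^{g_1},\dots,e^{g_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

Choose $x$ and a disc of pairs $(\xi,c)$ on which $U_c\ne0$. Give every product characteristics $x$ and a type in this disc. Rescale quality and money so that $\alpha_0=\alpha_1=1$.

Put $\lambda=-L'/L$. Since $\log L$ is not affine, we may restrict to markets where $\lambda(Z)\lambda'(Z)\ne0$. Define

$$z_j=\zeta_j\lambda(Z),\qquad M(z)=\frac1{1-z},\qquad w=\frac{d\lambda}{\lambda}.$$

The true first-order conditions are $p_j-c_j=M(z_j)$, so

$$\xi_j-c_j=\log|z_j|+M(z_j)-\log|\lambda|.\tag{9}$$

Differentiating $s_j=z_jL/\lambda$ and $\sum_jz_j=Z\lambda$ gives

$$d\log s_j=\frac{dz_j}{z_j}-\theta w,\qquad\sum_jdz_j=\mu w,\tag{10}$$

where $\theta=1+\lambda^2/\lambda'$ and $\mu=\lambda^2/\lambda'+Z\lambda$.

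*Effect of a competitor's quality.* Vary $\xi_i$ with all other type coordinates fixed. By (9), for $j\ne i$,

$$\frac{dz_j}{z_j}=r(z_j)\,w,\qquad r(z)=\frac{(1-z)^2}{1-z+z^2}.\tag{11}$$

Here $w\ne0$. Otherwise (10) and (11) would give $dz_j=0$ for every $j$, contradicting (9) for product $i$.

*Choice of a market.* Let $\kappa_j=-U_\xi(\tau_j)/U_c(\tau_j)$ and $h_j=M'(z_j)+\kappa_j/z_j$. By (11), $z_j$ can vary while $\kappa_j$ stays fixed, so $h_j\not\equiv0$.

Since $J\ge4$, we can vary $\zeta_1,\zeta_2,\zeta_3$ freely at fixed $Z$. So $(z_1,z_2,z_3)$ ranges over an open set. Choose a market where every $h_j\ne0$ and

$$\frac{r(z_2)-r(z_1)}{r(z_3)-r(z_1)}\ \text{ is defined and irrational.}\tag{12}$$

*The candidate's first-order condition.* The candidate computes the slope of product $j$ by setting $dp_j=1$ while holding the other prices and every $u_i$ fixed. Thus $dc_i=\kappa_i\,d\xi_i$ for every $i$.

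We have $\kappa_j\ne1$. Otherwise, raising $p_j$, $\xi_j$ and $c_j$ equally would be this variation, and the candidate's slope would be zero.

Substituting $dc_i=dp_i-M'(z_i)dz_i$ and $d\xi_i=dp_i+dz_i/z_i-w$ gives

$$h_i\,dz_i=(1-\kappa_i)\,dp_i+\kappa_iw .$$

By (10), $\Lambda w=(1-\kappa_j)/h_j$, where $\Lambda=\mu-\sum_i\kappa_i/h_i$. In particular $\Lambda\ne0$.

Let $e_j=c_j-\tilde c_j$. The candidate's first-order condition reads $d\log s_j=-1/(M(z_j)+e_j)$. Substituting from (10) and multiplying by $z_jh_j^2/(1-\kappa_j)$ gives

$$\frac{z_jh_j^2}{(1-\kappa_j)(M(z_j)+e_j)}+h_j+\frac{\kappa_j-\theta z_jh_j}{\Lambda}=0.\tag{13}$$

This holds at all nearby markets with the same characteristics.

*Contradiction.* Raise $\xi_4$ by $t$, with all other type coordinates fixed. By Theorem 1, $\kappa_j$ and $e_j$ are constant for $j=1,2,3$.

Regard the left side of (13) as a rational function of $z_j$ with coefficients in the field $\mathbb C(\theta(t),\Lambda(t))$. Its first term has a pole of order three at $z_j=1$, and the other terms have poles of order at most two there. So this rational function is nonzero, and $z_j(t)$ is algebraic over that field. Therefore $\mathbb C(z_1,z_2,z_3)$ has transcendence degree at most two.

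For $j=2,3$, let $g_j(t)$ be $\log|z_j/z_1|$ minus its value at $t=0$. By (9), $g_j=M(z_1)-M(z_j)+\text{const}$. Hence both $g_j$ and $e^{g_j}$ lie in $\mathbb C(z_1,z_2,z_3)$. By (11) and (12), $g_2$ and $g_3$ are linearly independent over $\mathbb Q$. Ax's theorem gives transcendence degree at least three. This proves (a).

### C.2 Almost every demand system

Let $R=R_0e^P$, where $P$ now denotes the series (2) in the variables $(v,a)$. Let $X=\partial_p+\phi_p\cdot\partial_a$, so that $X\log R=D/R=1/(C-p)$.

*Claim.* Almost surely, no germ of the form

$$(\xi,p,t)\mapsto(X\log R)(\xi,p,x,\hat a(t)),\tag{14}$$

with $x$ fixed, $\hat a$ smooth and $\hat a'(0)\ne0$, belongs to $\mathcal S_2$.

To prove this, fix a formula for $\mathcal S_2$, a family that does not depend on $R$. Matching Taylor coefficients through order $N$ gives $\binom{N+3}3$ equations. The formula, the base point and the jet of $\hat a$ contribute $O(N^2)$ parameters.

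The map $(\xi,p,t)\mapsto(\xi,p,x,\hat a(t))$ is an immersion. So any Taylor polynomial in three variables is the restriction of a smooth germ $g$. As $X$ never vanishes, $XQ=g$ has a local solution $Q$. A polynomial in $\omega$ of degree at most $N+1$ has the same $(N+1)$-jet as $Q$. The linear part of the equations is thus onto. Lemma 2 and a union over formulas prove the claim.

Fix $R$ satisfying the claim, and then $F$ as in Appendix B. Choose a market in $\mathcal O$ with $U_c(\tau_1)\ne0$. Fix $x=x_1$, and take the line $b(t)$ of Section B.5. Then $\hat a(t)=a(b(t))$ has $\hat a'(0)\ne0$.

Solve $u=U(\xi,c,x)$ as $c=G(\xi,u)$. Since $T_{\tilde v}$ is invertible, $\partial\xi/\partial u\ne0$ in (7), and hence $\beta\cdot\tilde\phi_u\ne0$. So (7) determines $u=u(\xi,p,t)$. This germ belongs to $\mathcal S_2$, because $\phi$ and $\tilde\phi$ have two arguments once $x$ is fixed. By (8),

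$$C(\xi,p,x,\hat a(t))=G\big(\xi,u(\xi,p,t)\big).$$

The germ (14) then belongs to $\mathcal S_2$, contradicting the claim. This proves (b). ∎

## Appendix D: Proof of Proposition 1

We look for a candidate with $u_j=\xi_j+\chi(\mathbf v)$, where $\chi$ is analytic and permutation invariant. Let $D_j$ be the true own-price slope, and put $E_j=\sum_k\partial s_j/\partial\xi_k$. The candidate's slopes and costs are

$$\tilde D_j=D_j-\frac{E_j\,\chi_{p_j}}{1+\sum_k\chi_{\xi_k}},\qquad\tilde c_j=p_j+\frac{s_j}{\tilde D_j}.$$

Equivalence follows if

$$F(\tilde{\boldsymbol\tau})\det(\partial\tilde{\boldsymbol\tau}/\partial\boldsymbol\tau)=F(\boldsymbol\tau).\tag{15}$$

This is an analytic second-order equation for $\chi$. It is permutation invariant, and $\chi=0$ solves it.

Use $n=\sum_j(p_j-p^*)$ as one coordinate, with the others orthogonal to it. At $\mathbf v^*$ and $\chi=0$, the derivative of the left side of (15) with respect to $\chi_{nn}$ is

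$$F\,\frac{s_1E_1}{D_1^2}\sum_{j,k}\frac{\partial p_k}{\partial c_j}.$$

At a symmetric market, the matrices $\partial\mathbf s/\partial\boldsymbol\xi$ and $\partial\mathbf p/\partial\mathbf c$ are invertible and commute with permutations. Each therefore has a common, nonzero row sum. So the displayed derivative is nonzero, and (15) can be solved for $\chi_{nn}$.

For small $\varepsilon\ne0$, the Cauchy–Kovalevskaya theorem gives an analytic solution near $\mathbf v^*$ with $\chi=0$ and $\chi_n=\varepsilon$ on $\{n=0\}$. By uniqueness, it is permutation invariant. Its derivatives through order two at $\mathbf v^*$ are $O(\varepsilon)$. So the candidate's coordinate changes are local diffeomorphisms, and at $\mathbf y^*$ its slope $D_j-\varepsilon E_j$ is negative and differs from $D_j$.

Restrict the candidate's types to a small ball around $\tilde\tau^*$, and renormalize $F$ there. Assumptions 1–3 then hold.

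It remains to check that the candidate's demand is pooled. Power sums of degree at most $J-1$ generate the symmetric polynomials in $J-1$ vectors (Weyl, 1939). An analytic germ invariant under a finite linear group is an analytic function of generating invariants (Cartan, 1957). So the candidate's $s_j$ is an analytic function of $\tilde v_j$ and $\sum_{k\ne j}\tilde\phi(\tilde v_k)$, where $\tilde\phi$ lists the monomials in $\tilde v-\tilde v^*$ of degree at most $J-1$. This sum equals $B-\tilde\phi(\tilde v_j)$, so Definition 1 holds. ∎
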